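\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\AC}{AC}
\newcommand{\HC}{\ensuremath{(\mathcal{H}^C)}}
\newcommand{\HF}{\ensuremath{(\mathcal{H}^F)}}
\newcommand{\Hf}[1]{\ensuremath{(\mathcal{H}^f_{#1})}}
\newcommand{\HFi}[1]{\ensuremath{(\mathcal{H}^F_{#1})}}
\newcommand{\HCc}{\ensuremath{(\mathcal{H}^C_{\mathrm{Comp}})}}
\newcommand{\HFc}{\ensuremath{(\mathcal{H}^F_{\mathrm{Comp}})}}

\title{A Short Existence Proof for Volterra Sweeping Processes\\
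with Multivalued Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Jourani, Narv\'aez and
Vilches for prox-regular Volterra sweeping processes with an upper
semicontinuous, convex-valued perturbation in a separable Hilbert space. The
hypotheses and the bounds on the state and the velocity are unchanged. One
argument covers both alternatives of the theorem: ball-compact moving sets,
and a measure-of-noncompactness condition on the perturbation. We compare the
catching-up approximations with their own weak limit, and a single use of the
classical Gr\"onwall inequality shows that the convergence is uniform. The
proof needs no fixed-point theorem, no reduction to an unconstrained
inclusion, no truncation, and no earlier existence result for sweeping
processes.
\end{abstract}

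\section{Introduction}

In Moreau's sweeping process \cite{Moreau}, a point of a Hilbert space $\H$ is
kept inside a moving set $C(t)$ by a reaction normal to that set. This paper
concerns the version with memory and set-valued forcing,
\begin{equation}\label{eq:problem}
\left\{
\begin{aligned}
\dot x(t)&\in -N(C(t);x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t))
\quad\text{a.e. }t\in I,\\
x(0)&=x_0\in C(0),
\end{aligned}
\right.
\end{equation}
on $I=[0,T]$. The sets $C(t)$ are uniformly prox-regular, $f_1$ and $f_2$ are
Lipschitz in the state on bounded sets, and $F$ is convex-valued and upper
semicontinuous from the strong to the weak topology.

Sweeping processes with an integral term and $F\equiv\{0\}$ were studied by
Colombo and Kozaily \cite{CK}, by Bouach, Haddad and Thibault \cite{BHT}, and
by Vilches \cite{Vilches}. Haddad, Gaouir and Thibault \cite{HGT} allowed a
Lipschitz set-valued perturbation. For upper semicontinuous $F$, P\'erez-Aros,
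Torres-Valdebenito and Vilches \cite{PTV} proved existence by a Galerkin-like
method when the sets $C(t)$ are ball-compact.

The work closest to ours is that of Jourani, Narv\'aez and Vilches, whose main
result \cite[Theorem~7]{JNV} we reprove. It gives a solution of
\eqref{eq:problem}, with explicit bounds, if either the moving sets are
ball-compact or $\beta(F(t,A))\le k_r(t)\beta(A)$ on bounded sets, where
$\beta$ is the Hausdorff measure of noncompactness. There the first
alternative is quoted from \cite{PTV}, and the second is proved along the
lines of Bothe \cite{Bothe}. That proof reduces \eqref{eq:problem} to an
unconstrained inclusion, estimates $\beta$ along the solution operator
provided by \cite{BHT}, constructs a compact invariant set of trajectories,
shows that a set-valued map on it has contractible values, applies a
fixed-point theorem for such maps, and removes a truncation. The later papers
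\cite{JNV2,JT} deal with one-sided Lipschitz perturbations. We know of no
other proof of the second alternative.

Our proof rests on the elementary inequality
\[
\limsup_n\,\langle v_n,z_n\rangle\le
\beta(\{v_n:n\ge1\})\,\limsup_n\|z_n\|
\qquad\text{for $(v_n)$ bounded and $z_n\wto0$.}
\]
It shows that, between a sequence and its weak limit, the compactness
condition on $F$ acts as a one-sided Lipschitz condition. The other terms of
\eqref{eq:problem} satisfy estimates of the same kind. We therefore take
approximate solutions $x_n$ with a weak limit $x$ and differentiate
$\|x_n-x\|^2$, as one would in a uniqueness proof. The tools are classical.
The approximations come from Moreau's catching-up algorithm \cite{Moreau}, in
a form close to that of Edmond and Thibault \cite{ET}. Testing against the
weak limit is the usual device for operators of Browder's class $(S)_+$; see
\cite{CCL} for differential inclusions governed by such operators. Our
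contribution is to show that these tools suffice for the whole theorem.

Section~\ref{sec:prelim} fixes notation and states the two quoted results used
in the proof, and Section~\ref{sec:assumptions} lists the hypotheses.
Section~\ref{sec:lemmas} contains three short lemmas. The theorem is stated
and proved in Section~\ref{sec:existence}, and Section~\ref{sec:conclusions}
records a by-product of the argument.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $\H$ be a separable real Hilbert space with closed unit ball $\B$. We
write $\H_w$ for $\H$ with its weak topology and $\wto$ for weak convergence.
Measurability on $I$ refers to the Lebesgue $\sigma$-algebra $\mathcal I$, and
$\AC(I;\H)$ is the space of primitives of functions in $L^1(I;\H)$.

Let $S\subset\H$ be closed and $x\in S$. The \emph{proximal normal cone}
$N^P(S;x)$ consists of those $\zeta$ for which there is $\sigma\ge0$ with
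$\langle\zeta,q-x\rangle\le\sigma\|q-x\|^2$ for all $q\in S$. If $x$ is a
nearest point of $S$ to $p$, then $p-x\in N^P(S;x)$, as one sees by expanding
$\|p-x\|^2\le\|p-q\|^2$. About the \emph{Clarke normal cone} $N(S;x)$, which
is empty for $x\notin S$, the proof uses only that it is closed and convex and
contains $N^P(S;x)$. For $\rho\in(0,+\infty]$, the set $S$ is
\emph{$\rho$-uniformly prox-regular} if
\begin{equation}\label{eq:prox}
\langle\zeta,q-x\rangle\le\frac{\|\zeta\|}{2\rho}\,\|q-x\|^2
\qquad\text{for all }x,q\in S\text{ and }\zeta\in N^P(S;x),
\end{equation}
where $1/\infty=0$.

\begin{proposition}[{\cite[Theorem~4.1]{PRT}}]\label{prop:proj}
If $S$ is nonempty, closed and $\rho$-uniformly prox-regular, then every $p$
with $\dist(p,S)<\rho$ has a unique nearest point $\proj_S(p)$ in $S$.
\end{proposition}

\begin{proposition}[{von Neumann--Aumann; \cite[Theorem~III.22]{CV}}]
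\label{prop:aumann}
A map $\Gamma\colon I\tto\H$ with nonempty values and
$\mathcal I\otimes\mathcal B(\H)$-measurable graph has a measurable selection.
\end{proposition}

The \emph{Hausdorff measure of noncompactness} $\beta(A)$ of $A\subset\H$ is
the infimum of the numbers $\delta>0$ such that finitely many balls of radius
$\delta$ cover $A$.

\section{Technical assumptions}\label{sec:assumptions}

The hypotheses and their labels are those of \cite{JNV}. Put
$D:=\{(t,s)\in I\times I:s\le t\}$. The functions
$a_1,c,d,\ell^1_r,\ell^2_r,k_r$ below are nonnegative elements of $L^1(I)$,
and $a_2$ is a nonnegative element of $L^1(D)$.

\begin{itemize}[leftmargin=5em]
\item[\HC] Each $C(t)$ is nonempty, closed and $\rho$-uniformly prox-regular,
and for some $L_C\ge0$,
\[
|\dist(z,C(t))-\dist(z,C(s))|\le L_C|t-s|\qquad(z\in\H,\ s,t\in I).
\]

\item[\Hf{1}] The map $f_1\colon I\times\H\to\H$ is measurable in $t$ and
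satisfies $\|f_1(t,x)\|\le a_1(t)(1+\|x\|)$. For every $r>0$ and $t\in I$,
$f_1(t,\cdot)$ is $\ell^1_r(t)$-Lipschitz on $r\B$.

\item[\Hf{2}] The map $f_2\colon I\times I\times\H\to\H$ is measurable in
$(t,s)$ and satisfies $\|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|)$ on $D\times\H$.
For every $r>0$ and $(t,s)\in D$, $f_2(t,s,\cdot)$ is
$\ell^2_r(t)$-Lipschitz on $r\B$.

\item[\HF] The values of $F\colon I\times\H\tto\H$ are nonempty, closed and
convex, and:
\begin{itemize}[leftmargin=3.2em]
\item[\HFi{1}] $\{t:\gph F(t,\cdot)\cap U\ne\emptyset\}\in\mathcal I$ for
every norm-open $U\subset\H\times\H$;
\item[\HFi{2}] $\gph F(t,\cdot)$ is closed in $\H\times\H_w$ for a.e.\ $t$;
\item[\HFi{3}] for a.e.\ $t$, $F(t,x)\subset(c(t)\|x\|+d(t))\B$ for all
$x\in\H$.
\end{itemize}

\item[\HCc] $C(t)\cap r\B$ is compact for all $t\in I$ and $r>0$.

\item[\HFc] For every $r>0$ and a.e.\ $t$, one has
$\beta(F(t,A))\le k_r(t)\beta(A)$ for all $A\subset r\B$.
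\end{itemize}

The Kuratowski measure lies between $\beta$ and $2\beta$. The Kuratowski
version of \HFc{} thus implies \HFc{} with $2k_r$, and is covered as well.

\section{Preliminary Lemmas}\label{sec:lemmas}

The compactness hypotheses enter only through the first lemma.

\begin{lemma}\label{lem:key}
Assume \HFi{3} and either \HCc{} or \HFc. In the first case put $k_r:=0$.
Then, for every $r>0$ and a.e.\ $t$,
\begin{equation}\label{eq:key}
\limsup_n\,\langle v_n,y_n-y\rangle\le k_r(t)\,\limsup_n\|y_n-y\|^2
\end{equation}
whenever $y_n\in r\B$, $y_n\wto y$, $\dist(y_n,C(t))\to0$ and
$v_n\in F(t,y_n)$.
\end{lemma}

\begin{proof}
Under \HCc, choose $q_n\in C(t)$ with $q_n-y_n\to0$. The $q_n$ lie in a
compact set and converge weakly to $y$, so they converge strongly. Hence
$y_n\to y$. As $(v_n)$ is bounded, both sides of \eqref{eq:key} vanish.

Under \HFc, let $\lambda:=\limsup_n\|y_n-y\|$. A ball centered at $y$ of
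radius greater than $\lambda$ contains $y_n$ for all but finitely many $n$. So
$\beta(\{y_n\})\le\lambda$, and therefore $\beta(\{v_n\})\le k_r(t)\lambda$.
Given $\delta>k_r(t)\lambda$, cover $\{v_n\}$ by balls of radius $\delta$ with
centers $p_1,\dots,p_N$. Then
\[
\langle v_n,y_n-y\rangle\le
\max_{1\le j\le N}\langle p_j,y_n-y\rangle+\delta\|y_n-y\|.
\]
The maximum tends to $0$, so the left side of \eqref{eq:key} is at most
$\delta\lambda$. Now let $\delta\downarrow k_r(t)\lambda$.
\end{proof}

The other two lemmas are standard; compare \cite[Lemma~3.1]{PTV} and the
convergence theorem in \cite[Section~1.4]{AC}. We include their proofs.

\begin{lemma}\label{lem:selection}
Under \HF, the map $F(\cdot,p)$ has an a.e.\ defined measurable selection for
each $p\in\H$.
\end{lemma}

\begin{proof}
The function $(t,v)\mapsto\dist((p,v),\gph F(t,\cdot))$ is continuous in $v$
and, by \HFi{1}, measurable in $t$. Hence its zero set belongs to
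$\mathcal I\otimes\mathcal B(\H)$. The section of this set at $t$ contains
$F(t,p)$, and equals it for a.e.\ $t$ by \HFi{2}. Apply
Proposition~\ref{prop:aumann}.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $E$ be a separable Hilbert space and let $w_n\colon I\to E$ be measurable,
with $\|w_n\|\le b$ a.e.\ for some $b\in L^1(I)$. After passing to a
subsequence, there is $w\in L^1(I;E)$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int_0^t w_n\wto\int_0^t w$ for every $t\in I$;
\item for a.e.\ $t$, the point $w(t)$ belongs to every closed convex set that
contains all weak subsequential limits of $(w_n(t))_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $b\ge1$. The sequence $(w_n/\sqrt b)$ is bounded in the Hilbert
space $L^2(I;E)$, so a subsequence has a weak limit, which we write as
$w/\sqrt b$. Testing against $\sqrt b\,\mathbf 1_{[0,t]}\,p$, $p\in E$,
gives~(i). By Mazur's lemma, a sequence of convex combinations of ever later
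terms $w_n$ converges to $w$ a.e. Thus, for a.e.\ $t$,
\[
\langle p,w(t)\rangle\le\limsup_n\,\langle p,w_n(t)\rangle
\qquad\text{for all }p\in E.
\]
Since $(w_n(t))_n$ is bounded, the right side equals $\langle p,\bar w\rangle$
for one of its weak subsequential limits $\bar w$. So no $p$ strictly
separates $w(t)$ from a set as in~(ii).
\end{proof}

\section{Existence results}\label{sec:existence}

Given $x_0\in C(0)$, define, as in \cite{JNV},
\begin{gather*}
\gamma(t):=a_1(t)+\int_0^t a_2(t,s)\,ds,\qquad
\varepsilon(t):=L_C+2(\gamma(t)+d(t)),\\
\theta(t):=\|x_0\|\exp\Big(2\int_0^t(c+\gamma)\Big)
+\int_0^t\varepsilon(s)\exp\Big(2\int_s^t(c+\gamma)\Big)\,ds.
\end{gather*}

\begin{theorem}[{\cite[Theorem~7]{JNV}}]\label{thm:main}
Let \HC, \Hf{1}, \Hf{2} and \HF{} hold, together with either
\textup{(a)}~\HCc{} or \textup{(b)}~\HFc. For every $x_0\in C(0)$, problem
\eqref{eq:problem} has a solution $x\in\AC(I;\H)$, and
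\begin{equation}\label{eq:bounds}
\|x(t)\|\le\theta(t)\ \text{ for all }t,\qquad
\|\dot x(t)\|\le2(\gamma(t)+c(t))\theta(t)+\varepsilon(t)\
\text{ for a.e. }t.
\end{equation}
\end{theorem}

We first fix some notation. Put $\mu:=\gamma(1+\theta)+c\theta+d$,
$m:=L_C+\mu$ and $R:=\theta(T)+1$. The function $\theta$ is nondecreasing, and
\begin{equation}\label{eq:theta}
\theta(0)=\|x_0\|,\qquad
\dot\theta=2(\gamma+c)\theta+\varepsilon=\mu+m\quad\text{a.e.}
\end{equation}
For a bounded measurable function $y$, write
\[
\Phi y(t):=f_1(t,y(t))+\int_0^t f_2(t,s,y(s))\,ds.
\]
By \Hf{1}, \Hf{2} and Fubini's theorem, $\Phi y$ is defined a.e.\ and
integrable, and its value at $t$ depends only on $y|_{[0,t]}$. If
$\|y\|\le\theta$ and $\|z\|\le\theta$, then for a.e.\ $t$,
\begin{equation}\label{eq:Phi}
\|\Phi y(t)\|\le\gamma(t)(1+\theta(t)),\qquad
\|\Phi y(t)-\Phi z(t)\|\le\ell(t)\sup_{[0,t]}\|y-z\|,
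\end{equation}
where $\ell:=\ell^1_R+T\ell^2_R$. Finally, for $n\ge1$ let $t_i:=iT/n$ and
\[
e_n:=\max_{0\le i<n}\big(\theta(t_{i+1})-\theta(t_i)\big).
\]
Then $L_CT/n\le e_n$ and $e_n\to0$. We consider only those $n$ with
$e_n<\rho$.

The next result provides the approximate solutions. It uses no compactness.

\begin{proposition}\label{prop:scheme}
Assume \HC, \Hf{1}, \Hf{2} and \HF. There are $x_n\in\AC(I;\H)$ with
$x_n(0)=x_0$, a step function $y_n$, and $g_n,\zeta_n\in L^1(I;\H)$ with the
following properties. For all $t$,
\begin{equation}\label{eq:yn}
\|y_n(t)\|\le\theta(t),\qquad\|y_n(t)-x_n(t)\|\le e_n,\qquad
\dist(y_n(t),C(t))\le e_n.
\end{equation}
For a.e.\ $t$,
\begin{equation}\label{eq:xn}
\dot x_n(t)=\Phi y_n(t)+g_n(t)-\zeta_n(t),\qquad g_n(t)\in F(t,y_n(t)),\qquad
\|\dot x_n(t)\|\le\dot\theta(t),
\end{equation}
and
\begin{equation}\label{eq:normal}
\langle\zeta_n(t),q-x_n(t)\rangle\le
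m(t)\Big[\frac{(\|q-x_n(t)\|+2e_n)^2}{2\rho}+2e_n\Big]
\qquad\text{for all }q\in C(t).
\end{equation}
\end{proposition}

\begin{proof}
Start from $x_n(0)=x_0$. Suppose that the construction has reached $t_i<T$,
with $x_n(t_i)\in C(t_i)$ and with \eqref{eq:yn}--\eqref{eq:normal} valid on
$[0,t_i)$. By \eqref{eq:theta} and \eqref{eq:xn},
$\|x_n(t_i)\|\le\theta(t_i)$. On $J:=[t_i,t_{i+1})$, put $y_n:=x_n(t_i)$ and
let $g_n$ be a measurable selection of $F(\cdot,x_n(t_i))$, given by
Lemma~\ref{lem:selection}. Then $\|y_n\|\le\theta$ on $[0,t_{i+1})$, so
$\|\Phi y_n+g_n\|\le\mu$ a.e.\ on $J$ by \eqref{eq:Phi} and \HFi{3}. Hence
\[
p:=x_n(t_i)+\int_J(\Phi y_n+g_n)\qquad\text{satisfies}\qquad
\dist(p,C(t_{i+1}))\le M:=\int_J m\le e_n<\rho.
\]
Let $p':=\proj_{C(t_{i+1})}(p)$, and spread the correction $p-p'$ over $J$ by
setting
\[
\zeta_n(t):=\frac{m(t)}{M}\,(p-p')\in N^P(C(t_{i+1});p').
\]
(If $M=0$, then $p=p'$ and we set $\zeta_n:=0$.) Thus $\|\zeta_n\|\le m$ and
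$\int_J\zeta_n=p-p'$. Extend $x_n$ to $[t_i,t_{i+1}]$ by integrating the
equation in \eqref{eq:xn}. Then $x_n(t_{i+1})=p'\in C(t_{i+1})$ and
$\|\dot x_n\|\le\mu+m=\dot\theta$. In particular, $x_n$ varies by at most
$e_n$ on $[t_i,t_{i+1}]$. Together with \HC, this gives \eqref{eq:yn} on $J$.

Let $t\in J$ and $q\in C(t)$. The point $q':=\proj_{C(t_{i+1})}(q)$ is within
$e_n$ of $q$, and $p'$ is within $e_n$ of $x_n(t)$. So $q'-p'$ differs from
$q-x_n(t)$ by at most $2e_n$. By \eqref{eq:prox},
\[
\langle\zeta_n(t),q-x_n(t)\rangle
\le\langle\zeta_n(t),q'-p'\rangle+2e_nm(t)
\le m(t)\Big[\frac{\|q'-p'\|^2}{2\rho}+2e_n\Big],
\]
which gives \eqref{eq:normal} on $J$. After $n$ steps, put $y_n(T):=x_n(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: A weak limit.} The pairs $(\dot x_n,g_n)$ are dominated by
$\dot\theta+\mu\in L^1(I)$. Apply Lemma~\ref{lem:weak} in $\H\times\H$, pass
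to the subsequence it provides, and write the limit as $(\dot x,g)$, where
$x\in\AC(I;\H)$ and $x(0)=x_0$. By part~(i), $x_n(t)\wto x(t)$ for every $t$.
By part~(ii), $\|\dot x\|\le\dot\theta$ a.e. In view of \eqref{eq:theta}, the
bounds \eqref{eq:bounds} hold.

\medskip\noindent
\emph{Step 2: The convergence is uniform.} Define
\[
u(t):=\limsup_n\,\max_{[0,t]}\|x_n-x\|,\qquad
\varphi_n(t):=\langle\dot x_n(t)-\dot x(t),x_n(t)-x(t)\rangle.
\]
The function $u$ is bounded and nondecreasing, hence measurable. We claim that
\begin{equation}\label{eq:claim}
\limsup_n\varphi_n(t)\le K(t)\,u(t)^2\quad\text{for a.e. }t,\qquad
K:=\ell+k_R+\frac{2m}{\rho}\in L^1(I),
\end{equation}
with $k_R$ as in Lemma~\ref{lem:key}. Fix $t$ outside the countably many null
sets involved, and omit it from the notation. By \eqref{eq:xn},
\[
\varphi_n=\langle\Phi x-\dot x,x_n-x\rangle
+\langle\Phi y_n-\Phi x,x_n-x\rangle
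+\langle g_n,x_n-x\rangle+\langle\zeta_n,x-x_n\rangle.
\]
The first term tends to $0$ because $x_n\wto x$. The second has upper limit at
most $\ell u^2$, by \eqref{eq:Phi} and \eqref{eq:yn}. In the third we may
replace $x_n$ by $y_n$, since $(g_n)$ is bounded and $y_n-x_n\to0$. Its upper
limit is then at most $k_Ru^2$, by \eqref{eq:yn} and Lemma~\ref{lem:key}.

For the fourth term we cannot take $q=x$ in \eqref{eq:normal}, as $C(t)$ need
not be weakly closed. We use instead the points $q_j:=\proj_{C(t)}(y_j)$. By
\eqref{eq:yn}, $\|q_j-x_j\|\le2e_j$. Hence $q_j\wto x$ and, for each $n$,
$\limsup_j\|q_j-x_n\|\le u+\|x_n-x\|$. Take $q=q_j$ in \eqref{eq:normal} and
let $j\to\infty$ with $n$ fixed:
\[
\langle\zeta_n,x-x_n\rangle\le
m\Big[\frac{(u+\|x_n-x\|+2e_n)^2}{2\rho}+2e_n\Big].
\]
As $n\to\infty$, the right side has upper limit at most $2mu^2/\rho$. This
proves \eqref{eq:claim}.

Since $x_n(0)=x(0)$ and $\frac{d}{dt}\|x_n-x\|^2=2\varphi_n$ a.e., we have
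\[
\max_{[0,t]}\|x_n-x\|^2\le2\int_0^t\max\{\varphi_n(s),0\}\,ds.
\]
Moreover $|\varphi_n|\le4R\dot\theta\in L^1(I)$. Fatou's lemma for upper
limits and \eqref{eq:claim} therefore give
\[
u(t)^2\le2\int_0^tK(s)\,u(s)^2\,ds\qquad\text{for all }t\in I.
\]
By Gr\"onwall's inequality, $u\equiv0$. Thus $x_n\to x$ and $y_n\to x$
uniformly on $I$.

\medskip\noindent
\emph{Step 3: The limit is a solution.} By \eqref{eq:yn}, $x(t)\in C(t)$ for
every $t$, and by \eqref{eq:Phi}, $\Phi y_n\to\Phi x$ a.e. Fix $t$ outside a
null set and consider the closed convex set
\[
\Gamma:=\big\{(v,z)\in\H\times\H:\ z\in F(t,x(t)),\ \
\Phi x(t)+z-v\in N(C(t);x(t))\big\}.
\]
Suppose that $(\dot x_n(t),g_n(t))\wto(v,z)$ along a subsequence. Then
$z\in F(t,x(t))$ by \HFi{2}. Along the same subsequence,
$\zeta_n(t)\wto\zeta:=\Phi x(t)+z-v$ by \eqref{eq:xn}. As $x_n(t)\to x(t)$
strongly, \eqref{eq:normal} yields
\[
\langle\zeta,q-x(t)\rangle\le\frac{m(t)}{2\rho}\,\|q-x(t)\|^2
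\qquad\text{for all }q\in C(t).
\]
So $\zeta\in N^P(C(t);x(t))\subset N(C(t);x(t))$, and $(v,z)\in\Gamma$.
Lemma~\ref{lem:weak}(ii) now gives $(\dot x(t),g(t))\in\Gamma$. Hence $x$
solves \eqref{eq:problem}, with the measurable selection $g$ of
$F(\cdot,x(\cdot))$.
\end{proof}

\begin{remark}
The bounds \eqref{eq:bounds} hold for every solution $x$, not only for the one
constructed. The existence proof does not need this, but we recall the
argument, adapted from \cite[Proposition~6]{JNV}. It uses the equality $N=N^P$
for uniformly prox-regular sets \cite{CT}. By continuity, $x(t)\in C(t)$ for
all $t$. For a.e.\ $t>0$, write $\dot x(t)=w-\zeta$ with
$w\in\Phi x(t)+F(t,x(t))$ and $\zeta\in N^P(C(t);x(t))$. Apply \eqref{eq:prox}
with $q=\proj_{C(t)}(x(t-h))$, which is within $L_Ch$ of $x(t-h)$. Dividing by
$h$ and letting $h\downarrow0$ gives
$\langle\zeta,\zeta-w\rangle\le L_C\|\zeta\|$. Hence
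$\|\zeta\|\le L_C+\|w\|$ and $\|\dot x(t)\|\le L_C+2\|w\|$. The nondecreasing
majorant $\psi(t):=\|x_0\|+\int_0^t\|\dot x\|$ of $\|x(t)\|$ therefore
satisfies $\dot\psi\le2(\gamma+c)\psi+\varepsilon$. By Gr\"onwall's inequality
$\psi\le\theta$, and \eqref{eq:bounds} follows.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

Both alternatives of \cite[Theorem~7]{JNV} follow from one estimate between
the catching-up approximations and their weak limit. The proof also shows
that, however the selections $g_n$ are chosen, a subsequence of the scheme
converges uniformly to a solution.

The concluding section of \cite{JNV} asks whether the two compactness
hypotheses can be unified and relaxed. Our proof gives a partial answer:
Theorem~\ref{thm:main} remains true when (a) and (b) are replaced by the
conclusion of Lemma~\ref{lem:key}. That property is preserved under sums of
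perturbations. It also holds if
\[
\langle v'-v,y'-y\rangle\le k_r(t)\|y'-y\|^2
\qquad\text{for all }y,y'\in r\B,\ v\in F(t,y),\ v'\in F(t,y'),
\]
because then $\langle v_n,y_n-y\rangle\le
k_r(t)\|y_n-y\|^2+\langle v,y_n-y\rangle$ for any fixed $v\in F(t,y)$. The
theorem therefore extends to every $F$ satisfying \HF{} that is the sum of a
map of this kind and a map satisfying \HFc. For ordinary differential
equations, sums of dissipative and compactness-type terms are a classical
subject; see \cite{Emmanuele} and the references there. Our argument does not
cover the nonconvex Lipschitz perturbations of \cite{HGT}, since Step~3 uses
the convexity of the values of $F$. We leave open whether a single condition
can include those as well.

\end{document}
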